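\documentclass[10pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined]{algorithm2e}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\cS}{\mathcal S}
\newcommand{\cA}{\mathcal A}
\newcommand{\cE}{\mathcal E}
\newcommand{\cR}{\mathcal R}
\newcommand{\cC}{\mathcal C}
\newcommand{\cN}{\mathcal N}
\newcommand{\cI}{\mathcal I}
\newcommand{\cG}{\mathcal G}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\DeclareMathOperator{\Arc}{Arc}
\DeclareMathOperator{\artanh}{artanh}

\begin{document}
\title{On the Accelerated Linear Convergence of Hadamard Policy Gradient\\ with Random Step Sizes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Exact policy gradient under the Hadamard parameterization is known to converge linearly for small constant step sizes. The exponent is of order $m=(1-\gamma)^2\tilde\mu\Delta$, where $\tilde\mu$ is the smallest initial state probability and $\Delta$ is the optimal advantage gap. We raise the exponent to $4\sqrt m$ by drawing the step sizes at random, with no other change to the algorithm. We first characterize the i.i.d.\ step sizes with a finite logarithmic moment that give almost sure linear convergence on every MDP from every positive initial policy. This yields the exact range of admissible constant step sizes and, for the arcsine law, the accelerated rate. We then show that $4\sqrt m$ is optimal, to leading order, among all schedules drawn in advance, and that globally convergent deterministic schedules cannot accelerate. Finally, a variant that adapts the support of the law attains the exponent $\sqrt m$ after an explicit, polynomial number of iterations.
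\end{abstract}

\section{Introduction}
Reinforcement learning (RL) studies how to act well in a sequence of decisions. Its standard model is a Markov decision process (MDP) $(\cS,\cA,P,r,\gamma,\mu)$. In this paper the state set $\cS$ and the action set $\cA$ are finite, $P(s'|s,a)$ is the transition kernel, $r(s,a)$ is the reward, $\gamma\in(0,1)$ is the discount factor and $\mu$ is the law of the first state. A policy $\pi$ assigns to each state a distribution $\pi(\cdot|s)$ on $\cA$. Its values are
\[
V^\pi(s)=\E\Big\{\sum_{t\ge0}\gamma^tr(s_t,a_t)\,\Big|\,s_0=s,\pi\Big\},\qquad
Q^\pi(s,a)=r(s,a)+\gamma\sum_{s'}P(s'|s,a)V^\pi(s'),
\]
and the task is to maximize $V^\pi(\mu)=\sum_s\mu(s)V^\pi(s)$.

Policy gradient (PG) methods parameterize the policy and run gradient ascent on this objective. We consider the Hadamard parameterization \cite{LMY,LCW}, in which $\pi_\theta(a|s)=\theta_{s,a}^2$ and each $\theta_s$ is a unit vector. Riemannian gradient ascent on the resulting product of spheres is called Hadamard PG.

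\subsection{Motivation}
Let $\tilde\mu=\min_s\mu(s)$, let $\Delta$ be the optimal advantage gap, and put
\[
m=(1-\gamma)^2\tilde\mu\Delta .
\]
Liu, Chen and Wei \cite{LCW} analyzed Hadamard PG with a constant step size $\eta<(1-\gamma)^2/2$. Their main theorem bounds the error after $k$ iterations by $(1-\gamma)^{-2}(1-\rho)^{k-k_0}$, with $\rho$ proportional to $m$. Since $\tilde\mu\le1/|\cS|$, this exponent is very small on large problems. Moreover, $k_0$ is proportional to $1/\lambda$, where $\lambda$ is the infimum, over all states and iterations, of the probability of the optimal actions. That constant is shown to be positive but is not estimated. The same paper asks whether more step sizes can be allowed. We answer this question, and show that larger steps both improve the exponent and remove $\lambda$.

\subsection{Main contributions and related work}
Theorem~\ref{thm:global} gives a necessary and sufficient condition on the law of i.i.d.\ step sizes for global linear convergence. The condition admits arbitrarily long steps, which may decrease the value. Theorem~\ref{thm:acc} deduces the exponent $4\sqrt m$, and loses only logarithmic factors when $\tilde\mu$ and $\Delta$ are unknown. Theorem~\ref{thm:lower} gives a matching lower bound and shows that a schedule fixed in advance needs randomness to accelerate. Theorem~\ref{thm:finite} gives an accelerated finite-time bound that is free of $\lambda$. Table~\ref{tab} compares these results with \cite{LCW}.

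\begin{table}[ht!]
\centering
\caption{Linear convergence of Hadamard PG. An exponent $\cR$ means an error of at most $e^{-\cR k+o(k)}$. The notation $\widetilde O$ hides logarithms.}
\label{tab}
\vspace{0.1cm}
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{c|c|c|c}
\hline
&Step sizes&Exponent&Iterations $k_0$ before the rate applies\\
\hline
\cite{LCW}&constant&of order $m$&$O\big(\frac{1}{\lambda(1-\gamma)^4\tilde\mu^3\Delta}\big)$, $\lambda$ not estimated\\
\hline
Theorem~\ref{thm:acc}(a)&i.i.d.&$4\sqrt m$&asymptotic result\\
Theorem~\ref{thm:acc}(b)&i.i.d., $m$ unknown&of order $\sqrt m/\log^2(1/m)$&asymptotic result\\
Theorem~\ref{thm:finite}&random, adaptive&$\sqrt m$&$\widetilde O\big(\frac{|\cS|^6|\cA|^5}{(1-\gamma)^6\tilde\mu^2\Delta}\big)$\\
\hline
\end{tabular}
\end{table}

\paragraph{Convergence of PG}
Softmax PG converges globally \cite{AKLM} at the rate $O(1/k)$ \cite{MeiSoft}, but can need exponential time \cite{LWCC}. The escort parameterization, which contains a normalized form of the Hadamard one, has an $O(1/k)$ bound with a trajectory-dependent constant \cite{MeiEscort}. The closest successor of \cite{LCW} is the work of Li, Liu and Wei \cite{phi}. They prove policy convergence, an exact asymptotic rate and global linear convergence for a class of updates modeled on Hadamard PG and softmax natural PG. By Theorem~\ref{thm:lower}(b), no sharper analysis of Hadamard PG with a constant step size can give a worst-case exponent of larger order than $m$. Polynomial bounds are known for other algorithms, including projected PG, natural PG and policy mirror descent \cite{AKLM,Xiao,LLW}, and PG with suitable regularizers \cite{AKLM,Labbi}. Preconditioned methods avoid the factor $\tilde\mu$ altogether. Our results concern the plain Hadamard gradient, with one scalar step size for all states.

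\paragraph{Acceleration by step sizes}
Chebyshev step sizes accelerate gradient descent on quadratics \cite{Young}, and so do inverse step sizes that follow the arcsine law \cite{PZ,Kal}. Altschuler and Parrilo \cite{AP} extended the random schedule to separable strongly convex functions. We borrow three ideas from this line of work: the arcsine law and its equalization property, the martingale treatment of a varying curvature, and the use of an arcsine mixture of instances for lower bounds. The RL objective is neither concave nor separable, and every deterministic policy is a fixed point of Hadamard PG. Most of our work therefore goes into proving that long steps lead to the global optimum, and into bounding the time this takes.

\subsection{More Notations and Organization}
\paragraph{Advantages and visitation.}
Let $A^\pi=Q^\pi-V^\pi$. For a distribution $\rho$ on $\cS$, let $d^\pi_\rho(s)=(1-\gamma)\sum_t\gamma^t\Prob(s_t=s\,|\,s_0\sim\rho,\pi)$, so that $d^\pi_\rho(s)\ge(1-\gamma)\rho(s)$. A superscript $k$ refers to the $k$-th policy $\pi^k$.

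\paragraph{Optimal actions.}
A star refers to an optimal policy. We set $\cA_s^*=\{a:A^*(s,a)=0\}$ and $b_s^\pi=\sum_{a\notin\cA_s^*}\pi(a|s)$. The gap $\Delta$ is the smallest nonzero value of $|A^*(s,a)|$. A policy is \emph{positive} if every action has positive probability, and \emph{viable} if every optimal action has.

\paragraph{Other notations.}
We write $H=1/(1-\gamma)$, $n=|\cS||\cA|$ and $w=(1-\gamma)^2\tilde\mu$, so $m=w\Delta$. Also $x_+=\max\{x,0\}$. The error and the exponent of a run are
\[
\cE_k=V^*(\mu)-V^k(\mu),\qquad \cR=\liminf_{k\to\infty}\frac1k\log\frac1{\cE_k}\in[0,\infty].
\]
For $0<\alpha<\beta$, the arcsine law $\Arc[\alpha,\beta]$ is the law of $\frac{\alpha+\beta}2+\frac{\beta-\alpha}2\cos\Theta$ with $\Theta$ uniform on $[0,2\pi]$. The letter $C$ denotes absolute constants that may change from line to line.

Section~\ref{sec:main} presents the algorithms and the theorems. Section~\ref{sec:proofs} derives the theorems from a list of lemmas, which are proved in Section~\ref{sec:lemmas}. Section~\ref{sec:disc} lists open questions.

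\section{Main results}\label{sec:main}
\subsection{Algorithms}
The Riemannian gradient of $V^{\pi_\theta}(\mu)$ has entries $g_{s,a}=2H\theta_{s,a}d_\mu^{\pi_\theta}(s)A^{\pi_\theta}(s,a)$, and Hadamard PG replaces $\theta_s$ by $(\theta_s+\eta_kg_s)/\|\theta_s+\eta_kg_s\|_2$; see \cite{LCW}. We use the rescaled quantities
\[
h_k=\frac{2\eta_k}{(1-\gamma)^2},\qquad x^\pi_{s,a}=(1-\gamma)d^\pi_\mu(s)A^\pi(s,a),\qquad (\sigma_s^\pi)^2=\sum_a\pi(a|s)(x^\pi_{s,a})^2 .
\]
Since $\sum_a\pi(a|s)x^\pi_{s,a}=0$, the iteration reads
\begin{equation}\label{eq:update}
\pi^{k+1}(a|s)=\pi^k(a|s)\,\frac{(1+h_kx^k_{s,a})^2}{1+h_k^2(\sigma^k_s)^2}.
\end{equation}
The range treated in \cite{LCW} is $h_k\equiv h<1$. Algorithm~\ref{alg:iid} draws $h_k$ independently from a fixed law and accepts every step.

\begin{algorithm}[ht!]
\caption{Hadamard PG with i.i.d.\ step sizes}\label{alg:iid}
\KwIn{a law $\nu$ on $(0,\infty)$ and a positive policy $\pi^0$}
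\For{$k=0,1,2,\dots$}{Draw $h_k\sim\nu$ independently of the past and apply \eqref{eq:update}.}
\end{algorithm}

Algorithm~\ref{alg:adapt} is used for the finite-time bound. It shortens the steps just enough that $1+h_kx^k_{s,a}\ge0$ for all actions of non-negligible probability. Given a \emph{floor} $u$, let $\mathrm{Step}(u)$ be the following iteration: compute
\begin{equation}\label{eq:uk}
\tau_k=\frac{(1-\gamma)^2u^3}{16|\cA|(k+1)(k+2)},\qquad
u_k=\max\Big(\{u\}\cup\{-x^k_{s,a}:\pi^k(a|s)>\tau_k\}\Big),
\end{equation}
draw $1/h_k\sim\Arc[u_k,2]$, apply \eqref{eq:update}, and increase $k$ by one.

\begin{algorithm}[ht!]
\caption{Hadamard PG with adaptive arcsine step sizes}\label{alg:adapt}
\KwIn{$\varepsilon\in(0,H]$ and a positive policy $\pi^0$}
Set $k=0$, $\chi=(1-\gamma)w/(16n^2)$, $I=\lceil\log_2(4H/\varepsilon)\rceil$ and $\varepsilon_i=2^{-i}H$.\\
\For{stage $i=1,\dots,I$}{Repeat $\mathrm{Step}(\chi\varepsilon_i)$ as long as $\max_{s,a}A^k(s,a)>(1-\gamma)\varepsilon_i$ (possibly zero times).}
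Stage $I+1$: repeat $\mathrm{Step}(w\varepsilon/2)$ indefinitely.
\end{algorithm}

\subsection{Theoretical results}
We keep the assumptions of \cite{LCW}, and call an MDP that satisfies them an \emph{instance}.
\begin{assumption}
The rewards lie in $[0,1]$, $\tilde\mu>0$, and some state has a non-optimal action.
\end{assumption}
Put $\bar x=1-(1-\gamma)\tilde\mu$ if $|\cS|\ge2$, and $\bar x=1-\gamma$ if $|\cS|=1$. In the first case $d_\mu^\pi(s)\le\bar x$ and $|A^\pi|\le H$, and in the second $|A^\pi|\le1$. Hence
\begin{equation}\label{eq:x}
w|A^\pi(s,a)|\le|x^\pi_{s,a}|\le\min\{|A^\pi(s,a)|,\bar x\},\qquad m\le\bar x<1 .
\end{equation}

\begin{theorem}[Global Linear Convergence]\label{thm:global}
Fix $\gamma\in(0,1)$ and a law $\nu$ on $(0,\infty)$ with $\int\log(1+h)\,d\nu(h)<\infty$. Let $\Lambda(y)=\int\log|1-hy|\,d\nu(h)\in[-\infty,\infty)$. The following are equivalent.
\begin{enumerate}
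\item[(a)] For every instance with discount factor $\gamma$ and every positive $\pi^0$, Algorithm~\ref{alg:iid} has $\cR>0$ almost surely.
\item[(b)] $\Lambda(y)<0$ for all $y\in(0,1)$, and $\nu$ has no atom in $(1/\gamma,\infty)$.
\end{enumerate}
When they hold, almost surely $\pi^k$ converges to an optimal policy and
\begin{equation}\label{eq:rate}
\cR\ge-2\max_{m\le y\le\bar x}\Lambda(y)>0 .
\end{equation}
\end{theorem}

\begin{remark}
Taking a point mass for $\nu$ shows that a constant step size converges linearly on all instances, from all positive policies, if and only if
\[
0<\eta\le(1-\gamma)^2\min\{1,1/(2\gamma)\}.
\]
So the range in \cite{LCW} can be enlarged by the factor $\min\{2,1/\gamma\}$ and no further. In particular, the step size $(1-\gamma)/2$ used in the experiments there fails on some instance whenever $\gamma>1/2$.
\end{remark}

For $u\in(0,1)$, let $\nu_u$ be the law of $h$ when $1/h\sim\Arc[u,1]$.

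\begin{theorem}[Accelerated Linear Convergence]\label{thm:acc}
For every instance and every positive $\pi^0$, Algorithm~\ref{alg:iid} satisfies the following almost surely.
\begin{enumerate}
\item[(a)] If $\nu=\nu_u$, then $\cR>0$. If in addition $u\le m$, then $\cR\ge4\artanh\sqrt u\ge4\sqrt u$. For $u=m$ this gives
\[
V^*(\mu)-V^k(\mu)\le\exp\Big(-4(1-\gamma)\sqrt{\tilde\mu\Delta}\;k+o(k)\Big).
\]
\item[(b)] If $\nu=\sum_{j\ge1}\frac1{j(j+1)}\nu_{4^{-j}}$, then $\cR\ge\frac{2\sqrt m}{j_*(j_*+1)}$, where $j_*=\lceil\log_4(1/m)\rceil$.
\end{enumerate}
\end{theorem}

For the lower bounds, fix $\gamma$, $\mu_0\in(0,1/2)$ and $\Delta_0\in(0,1]$. Let $\cC$ be the class of instances with discount factor $\gamma$, $\tilde\mu\ge\mu_0$ and $\Delta\ge\Delta_0$. Put
\[
m_0=(1-\gamma)^2\mu_0\Delta_0,\qquad \bar y=(1-\mu_0)(\gamma-\Delta_0).
\]
A \emph{schedule} is a random sequence $(h_k)$ of positive numbers whose joint law depends only on $\gamma,\mu_0,\Delta_0$. Its terms may be dependent and unbounded.

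\begin{theorem}[Lower Bounds]\label{thm:lower}
\leavevmode
\begin{enumerate}
\item[(a)] For every schedule there are an instance in $\cC$ and a positive $\pi^0$ such that, with positive probability,
$\cR\le4\artanh\sqrt{m_0/(1-\mu_0)}$.
\item[(b)] Let $m_0<\bar y$. Suppose a deterministic schedule gives $\cE_k\to0$ for all instances in $\cC$ and all positive $\pi^0$. Then $h_k\le1/\bar y$ for all $k$, and $\cR\le-2\log(1-m_0/\bar y)$ on some instance in $\cC$.
\end{enumerate}
\end{theorem}

\begin{remark}
Let $\Delta_0\le\gamma/2$ and $\mu_0\to0$. By Theorems~\ref{thm:acc} and \ref{thm:lower}, the best exponent that a schedule can guarantee almost surely on $\cC$ is $(4+o(1))\sqrt{m_0}$. For deterministic schedules it is $O(m_0/\gamma)$. The second statement uses the requirement, also present in \cite{LCW}, of convergence from every positive initial policy.
\end{remark}

\begin{theorem}[Finite-Time Convergence]\label{thm:finite}
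Let $\delta\in(0,1)$, $\pi_{\min}=\min_{s,a}\pi^0(a|s)$, and
\[
K=\frac{|\cS|^6|\cA|^5}{(1-\gamma)^6\tilde\mu^2\varepsilon},\qquad k_0=C_1K\log\frac{K}{\delta\,\pi_{\min}},
\]
where $C_1$ is a sufficiently large absolute constant. With probability at least $1-\delta$, Algorithm~\ref{alg:adapt} satisfies $\|V^*-V^k\|_\infty\le\varepsilon$ for all $k\ge k_0$. If $\varepsilon\le\Delta$, then on the same event
\[
\|V^*-V^k\|_\infty\le\frac{|\cA|}{(1-\gamma)^2}\exp\Big(-(1-\gamma)\sqrt{\tilde\mu\varepsilon}\;k\Big)\qquad\text{for all }k\ge k_0 .
\]
\end{theorem}

\begin{remark}
The choice $\varepsilon=\Delta$ gives the last row of Table~\ref{tab}. The first assertion does not involve $\Delta$, so it is also a $\lambda$-free counterpart of the sublinear bounds in \cite{MeiEscort,LCW}. We have not optimized the polynomial $K$, and the $k_0$ of \cite{LCW} can be smaller on instances where $\lambda$ is not small.
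\end{remark}

\section{Proofs}\label{sec:proofs}
We begin with the lemmas that will be needed. The first is classical, and the others are proved in Section~\ref{sec:lemmas}.

\begin{lemma}[Performance difference lemma \cite{KL}]\label{lem:pdl}
For all policies $\pi,\pi'$ and every distribution $\rho$ on $\cS$,
\[
V^{\pi'}(\rho)-V^\pi(\rho)=H\sum_sd^{\pi'}_\rho(s)\sum_a\pi'(a|s)A^\pi(s,a).
\]
\end{lemma}

Taking one of the two policies to be optimal gives the standard bounds
\begin{equation}\label{eq:b}
\tilde\mu\Delta\max_sb^\pi_s\le V^*(\mu)-V^\pi(\mu)\le\|V^*-V^\pi\|_\infty\le\min\Big\{H^2\max_sb_s^\pi,\ H\max_{s,a}A^\pi(s,a)\Big\}.
\end{equation}
Since $V^\pi\le V^*$, we also have
\begin{equation}\label{eq:adv}
-\gamma\|V^*-V^\pi\|_\infty\le A^\pi(s,a)-A^*(s,a)\le\|V^*-V^\pi\|_\infty .
\end{equation}
As in \cite{LCW}, expanding the square in \eqref{eq:update} gives the improvement at a state:
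\begin{equation}\label{eq:improve}
\sum_a\pi^{k+1}(a|s)A^k(s,a)=\frac{\sum_a\pi^k(a|s)\,x^k_{s,a}A^k(s,a)\,h_k(2+h_kx^k_{s,a})}{1+h_k^2(\sigma_s^k)^2}.
\end{equation}
Here $(x^k_{s,a})^2\le x^k_{s,a}A^k(s,a)\le H$ by \eqref{eq:x}.

\begin{lemma}[Arcsine law]\label{lem:arc}
Let $U\sim\Arc[\alpha,\beta]$ and $\Phi(x)=\E\log|1+x/U|$.
\begin{enumerate}
\item[(a)] $\Phi(x)\ge-2\artanh\sqrt{\alpha/\beta}$ for all real $x$, with equality for $x\in[-\beta,-\alpha]$. Moreover,
\[
\E\log U=2\log\frac{\sqrt\alpha+\sqrt\beta}2,\qquad
\Phi(x)=2\log\frac{\sqrt{\alpha+x}+\sqrt{\beta+x}}{\sqrt\alpha+\sqrt\beta}\quad(x\ge-\alpha).
\]
\item[(b)] Let $\alpha\le1$, $\beta=2$ and $|x|\le1$. Then $\Phi(x)\ge\sqrt{x_+}-2\sqrt\alpha$. There is an absolute constant $C_0\ge1$ such that $\E\, e^{t(\log|1+x/U|-\Phi(x))}\le e^{C_0t^2}$ for $|t|\le1/C_0$.
\end{enumerate}
\end{lemma}

In the next three lemmas the $h_k$ are i.i.d., and their law satisfies the moment assumption and condition (b) of Theorem~\ref{thm:global}. A sequence $(y_k)$ is \emph{predictable} if $y_k$ is a function of $h_0,\dots,h_{k-1}$.

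\begin{lemma}[Uniform contraction]\label{lem:drift}
The function $\Lambda$ is upper semicontinuous on $(0,1)$. For every compact interval $\cI\subset(0,1)$ and every $\delta>0$, there are $B,c>0$ such that each predictable sequence $y_k\in\cI$ satisfies
\[
\Prob\Big(\sum_{j<k}\log|1-h_jy_j|\le B-ck\ \text{ for all }k\Big)\ge1-\delta .
\]
Also, almost surely, $\limsup_k\frac1k\sum_{j=i}^{k-1}\log|1-h_jy_j|\le\max_{\cI}\Lambda<0$ for every $i$.
\end{lemma}

Let $\mathcal V$ be the finite set of value functions of deterministic policies. For $v\in\mathcal V$, let $A^v$ be the corresponding advantage function, and define
\[
b_v^\pm(\pi)=\sum_{(s,a):\,\pm A^v(s,a)>0}\pi(a|s),\qquad
\cN_\zeta=\{\pi:\ b_v^+(\pi)+b_v^-(\pi)<\zeta\text{ for some }v\in\mathcal V\}.
\]
The constants in the next two lemmas depend on the instance and on $\nu$, but not on $\pi^0$.

\begin{lemma}[Approaching a stationary policy]\label{lem:reach}
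For each $\zeta>0$ there is $c_0>0$ with the following property. From any $\pi^0$, with probability at least $c_0$, some iterate satisfies $\pi^k\in\cN_\zeta$ and $V^k(\mu)\ge V^0(\mu)$.
\end{lemma}

\begin{lemma}[Leaving a stationary policy]\label{lem:escape}
There are $\zeta,c_1>0$ with the following property. From any viable $\pi^0\in\cN_\zeta$, with probability at least $1/2$, either $\cE_k\to0$ or $V^k(\mu)\ge V^0(\mu)+c_1$ for some $k$.
\end{lemma}

The lower bounds use the following instances $\mathcal M(q,r,\mu_1)$, with $q\in[0,1]$, $r\in(0,1]$ and $\mu_1\in(0,1)$. There are two states $0,1$ and two actions, and $\mu(1)=\mu_1$. State $0$ is absorbing with zero reward. At state $1$, the good action earns $r$ and stays with probability $q$, moving to $0$ otherwise. The bad action earns nothing and moves to $0$. The gap is $r/(1-\gamma q)\ge r$. Let $p_k$ be the probability of the bad action under $\pi^k$, and put
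\[
y=\frac{(1-\gamma)^2\mu_1r}{(1-\gamma q)^2}.
\]

\begin{lemma}[Two-state instances]\label{lem:two}
Consider $\mathcal M(q,r,\mu_1)$ and a fixed positive sequence $(h_k)$.
\begin{enumerate}
\item[(a)] Suppose that $h_ky\ne1$ for all $k$ and that $\liminf_k\frac1k\log|1-h_ky|\ge0$. Then, for all but countably many $p_0\in(0,1)$, either $\cR=0$ or $\cR=-2\limsup_k\frac1k\sum_{j<k}\log|1-h_jy|$.
\item[(b)] If $q=0$ and $h_k\le\bar h<1/y$ for all $k$, then $\cR\le-2\log(1-\bar hy)$ for all $p_0\in(0,1)$.
\end{enumerate}
\end{lemma}

\begin{lemma}[Losing an optimal action]\label{lem:kill}
Fix $h_0,\dots,h_k>0$ with $h_k\bar y>1$. There are an instance in $\cC$ and a positive $\pi^0$ for which the error does not tend to zero, whatever the later step sizes are.
\end{lemma}

The last lemma concerns Algorithm~\ref{alg:adapt}. Put $\ell_k=\log\big(K(k+2)/(\delta\pi_{\min})\big)$ and $u_*=\chi\varepsilon/8$. Since $\varepsilon/8<\varepsilon_I\le\varepsilon/4$, every floor lies in $[u_*,1/2]$. Moreover,
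\begin{equation}\label{eq:K}
\frac{n|\cS|}{\chi u_*}=2^{11}K .
\end{equation}

\begin{lemma}[One stage]\label{lem:stage}
With probability at least $1-\delta$, the following holds for all stages at once. Suppose a stage has floor $u$, starts at iteration $k_1$ and contains the iterations $J=\{k_1,\dots,k-1\}$. Let $\Xi=Cn|\cS|\ell_k/(\chi\sqrt u)$. Then for all $(s,a)$:
\begin{enumerate}
\item[(a)] $V^k(s)\ge V^{k_1}(s)-u/16$;
\item[(b)] $\log\pi^k(a|s)-\log\pi^{k_1}(a|s)\ge2\sum_{j\in J}\sqrt{(x^j_{s,a})_+}-6|J|\sqrt u-\Xi$;
\item[(c)] if $x^j_{s,a}\le-u$ for all $j\in J$, then $\log\pi^k(a|s)\le-2|J|\sqrt u+\Xi$.
\end{enumerate}
\end{lemma}

\subsection{Proof of Theorem \ref{thm:global}}
The proof in \cite{LCW} rests on monotone improvement, which long steps destroy. We show instead that the probability of convergence has a positive lower bound over all viable policies, however close to the boundary they are. A zero--one law then gives almost sure convergence.

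\begin{proof}[Proof of Theorem \ref{thm:global}]
Assume (b).

\emph{Viability is preserved.} Let $a\in\cA_s^*$. If $|\cS|\ge2$, then \eqref{eq:adv} gives $x^\pi_{s,a}\ge-\gamma d^\pi_\mu(s)>-\gamma$. If $|\cS|=1$, then $a$ has the largest reward and $x^\pi_{s,a}\ge0$. So $1+h_kx^k_{s,a}$ vanishes for at most one positive value of $h_k$, and that value exceeds $1/\gamma$. It is not an atom of $\nu$. Hence a viable policy almost surely stays viable.

\emph{Convergence.} The policies form a Markov chain. Let $f(\pi)$ be the probability that $\cE_k\to0$ when the chain starts at $\pi$. Take $\zeta,c_1$ from Lemma~\ref{lem:escape}, and then $c_0$ from Lemma~\ref{lem:reach}. Define
\[
f_i=\inf\{f(\pi):\pi\text{ viable},\ V^\pi(\mu)>H-ic_1\},
\]
with $\inf\emptyset=1$. Then $f_0=1$. Start from a viable policy of value greater than $H-(i+1)c_1$. With probability at least $c_0$, the chain visits $\cN_\zeta$ at a value that is no smaller. From there, with probability at least $1/2$, it either converges or reaches a value greater than $H-ic_1$. The strong Markov property gives $f_{i+1}\ge c_0f_i/2$.

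Taking $i>H/c_1$ shows that $f$ has a positive lower bound on all viable policies. By L\'evy's zero--one law, $f(\pi^k)$ tends almost surely to the indicator of the event $\{\cE_k\to0\}$. This indicator must therefore equal one.

\emph{Rate.} Fix $a\notin\cA_s^*$ and $m'\in(0,m)$. Since $\tilde\mu>0$, we have $V^k\to V^*$ at every state. By \eqref{eq:adv} and \eqref{eq:x}, $-x^k_{s,a}\in[m',\bar x]$ for all large $k$. Apply Lemma~\ref{lem:drift} to the projection $y_k$ of $-x^k_{s,a}$ onto this interval. The denominator in \eqref{eq:update} is at least one, so
\[
\limsup_k\frac1k\log\pi^k(a|s)\le2\max_{[m',\bar x]}\Lambda .
\]
Let $m'\uparrow m$ along a sequence. Upper semicontinuity and \eqref{eq:b} give \eqref{eq:rate}, and hence (a).

Next, \eqref{eq:update} gives $\|\pi^{k+1}(\cdot|s)-\pi^k(\cdot|s)\|_1\le2h_k\sigma_s^k+2(h_k\sigma_s^k)^2$. The quantity $(\sigma^k_s)^2\le b^k_s+\|V^*-V^k\|_\infty^2$ decays exponentially, while $\log(1+h_k)=o(k)$ almost surely by the moment assumption. So $\pi^k$ converges, and its limit is optimal.

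\emph{Necessity.} Suppose $\nu$ has an atom $h>1/\gamma$. Choose $\mu_0,\Delta_0$ so small that $h\bar y>1$. By Lemma~\ref{lem:kill} with $k=0$, convergence fails on some instance on the event $\{h_0=h\}$, which has positive probability.

Suppose instead that $\Lambda(y)\ge0$ for some $y\in(0,1)$, and consider $\mathcal M(1,1,y)$. The variable $\log|1-h_0y|$ is then integrable. By the strong law of large numbers, almost surely the hypotheses of Lemma~\ref{lem:two}(a) hold and $\frac1k\sum_{j<k}\log|1-h_jy|\to\Lambda(y)\ge0$. Thus $\cR=0$ for all but countably many $p_0$. By Fubini's theorem there is a fixed $p_0\in(0,1)$ for which $\cR=0$ almost surely. In both cases (a) fails.
\end{proof}

\subsection{Proof of Theorem \ref{thm:acc}}
After Theorem~\ref{thm:global}, it only remains to evaluate $\Lambda$.

\begin{proof}[Proof of Theorem \ref{thm:acc}]
The law $\nu_u$ has no atoms. It is supported in $[1,\infty)$, so Lemma~\ref{lem:arc}(a) gives $\int\log(1+h)\,d\nu_u\le\log2+\int\log h\,d\nu_u\le\log8$. By the same lemma, its function $\Lambda_u(y)=\Phi(-y)$ is negative on $(0,1]$ and equals $-2\artanh\sqrt u$ on $[u,1]$. Part (a) now follows from \eqref{eq:rate}.

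The mixture in (b) also has no atoms and has a finite logarithmic moment. Its function $\Lambda=\sum_j\Lambda_{4^{-j}}/(j(j+1))$ is a sum of negative terms. Since $m/4\le4^{-j_*}\le m$, the term $j=j_*$ is at most $-\sqrt m/(j_*(j_*+1))$ on $[m,1]$. Apply \eqref{eq:rate} again.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}
Lemma~\ref{lem:two} reduces the nonlinear iteration to the products $\prod_j|1-h_jy|$. We then average over $y$, following the approach to quadratics in \cite{AP}.

\begin{proof}[Proof of Theorem \ref{thm:lower}]
(a) Move $(q,r,\mu_1)$ along the segment from $(0,\Delta_0,\mu_0)$ to $(1,1,1-\mu_0)$. These instances lie in $\cC$, and $y$ increases strictly and continuously from $m_0$ to $1-\mu_0$. We index them by $y$. Let $\omega$ be the law of $y$ when $1/y\sim\Arc[1/(1-\mu_0),1/m_0]$, and put $\varrho=2\artanh\sqrt{m_0/(1-\mu_0)}$. By Lemma~\ref{lem:arc}(a),
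\[
F(h):=\int\log|1-hy|\,d\omega(y)\ge-\varrho\qquad\text{for all }h>0 .
\]
The difference $\log|1-hy|-F(h)$ is bounded above, uniformly in $h>0$ and $y\in[m_0,1-\mu_0]$. For $h\le2/m_0$ this follows from the last display. For $h>2/m_0$ it follows from $hm_0/2\le|1-hy|\le h$.

Fix a realization of the schedule, and let $L_k(y)=\frac1k\sum_{j<k}\log|1-h_jy|$. The functions $L_k-\int L_k\,d\omega$ have mean zero and a common upper bound. By the reverse Fatou lemma, their upper limit is nonnegative on a set of positive $\omega$-measure. On that set $\limsup_kL_k\ge-\varrho$.

For $k\ge2$, the set $\{y\in(0,1):|1-h_ky|\le k^{-2}\}$ is empty if $h_k<1/2$, and has length at most $4k^{-2}$ otherwise. By the Borel--Cantelli lemma, the hypotheses of Lemma~\ref{lem:two}(a) hold for almost every $y$, and $\omega$ has a density. Hence, for every realization, $\cR\le2\varrho$ on a set of pairs $(y,p_0)$ of positive measure. Fubini's theorem gives one pair for which this happens with positive probability.

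(b) Lemma~\ref{lem:kill} shows that $h_k\le1/\bar y$ for all $k$. Now apply Lemma~\ref{lem:two}(b) to $\mathcal M(0,\Delta_0,\mu_0)$, for which $y=m_0$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:finite}}
With constant steps, an optimal action that temporarily looks bad loses log-probability in proportion to $|x|$, which is why $\lambda$ is hard to control. With arcsine steps, Lemma~\ref{lem:stage}(b) limits the average loss to $O(\sqrt u)$ however negative $x$ is, while a positive $x$ still gains about $\sqrt x$. For a small floor, the gain of one action outweighs the losses of all the others. The log barrier, used as a regularizer in \cite{AKLM}, can therefore serve as a potential function here.

\begin{proof}[Proof of Theorem \ref{thm:finite}]
We work on the event of Lemma~\ref{lem:stage}. Let $\Psi_k=-\sum_{s,a}\log\pi^k(a|s)\ge0$. At each iteration of a stage $i\le I$, the loop condition and \eqref{eq:x} give a pair with $x^j_{s,a}\ge w(1-\gamma)\varepsilon_i=16n^2u$. Summing Lemma~\ref{lem:stage}(b) over all $n$ pairs yields
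\[
\Psi_k-\Psi_{k_1}\le-8n|J|\sqrt u+6n|J|\sqrt u+n\Xi .
\]
Suppose the first $k$ iterations all belong to stages $1,\dots,I$. The floors of these stages form a geometric sequence bounded below by $u_*$. Adding over the stages gives
\[
0\le\Psi_k\le n\log\frac1{\pi_{\min}}-2nk\sqrt{u_*}+\frac{Cn^2|\cS|\ell_k}{\chi\sqrt{u_*}} .
\]
By \eqref{eq:K}, this forces $k\le CK\ell_k$. On the other hand, for any given $C$, a large enough $C_1$ ensures that
\begin{equation}\label{eq:k0}
CK\ell_k\le k/4\qquad\text{for all }k\ge k_0/8 .
\end{equation}
So the last stage starts at some $k_1\le k_0/8$. Its floor is $u=w\varepsilon/2$, and $\|V^*-V^{k_1}\|_\infty\le\varepsilon_I\le\varepsilon/4$ by \eqref{eq:b}. Lemma~\ref{lem:stage}(a) then gives $\|V^*-V^k\|_\infty\le\varepsilon/2$ for all $k\ge k_1$, which proves the first assertion.

Now let $\varepsilon\le\Delta$ and $a\notin\cA^*_s$. By \eqref{eq:adv}, $A^j(s,a)\le-\varepsilon/2$ throughout the last stage, so $x^j_{s,a}\le-u$. For $k\ge k_0$, \eqref{eq:K} and \eqref{eq:k0} give $\Xi\le CK\ell_k\sqrt u\le k\sqrt u/4$. By Lemma~\ref{lem:stage}(c),
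\[
\log\pi^k(a|s)\le-\tfrac74k\sqrt u+\tfrac14k\sqrt u\le-k\sqrt{2u}=-(1-\gamma)\sqrt{\tilde\mu\varepsilon}\;k .
\]
The second assertion follows from \eqref{eq:b}.
\end{proof}

\section{Proofs of technical lemmas}\label{sec:lemmas}
\subsection{Proof of Lemma \ref{lem:arc}}
Part (a) is the classical formula for the logarithmic potential of the arcsine law; we include its short derivation. Write $x+\frac{\alpha+\beta}2=\frac{\beta-\alpha}4(z+z^{-1})$ with $z$ complex and $|z|\ge1$. Then
\[
U+x=\frac{\beta-\alpha}{4z}(z+e^{i\Theta})(z+e^{-i\Theta}).
\]
Jensen's formula gives $\E\log|z+e^{\pm i\Theta}|=\log|z|$, so $\E\log|U+x|=\log\big((\beta-\alpha)|z|/4\big)$. We have $|z|=1$ for $x\in[-\beta,-\alpha]$, and $z=(\sqrt{\alpha+x}+\sqrt{\beta+x})^2/(\beta-\alpha)$ for $x\ge-\alpha$. The case $x=0$ gives $\E\log U$, and subtracting it gives the claims about $\Phi$.

For (b), we use that $t/\sqrt2\le\log(1+t)\le t$ and $\artanh t\le\sqrt2\,t$ on $[0,1/\sqrt2]$. For $x<0$, part (a) gives $\Phi(x)\ge-2\sqrt\alpha$. For $x\in[0,1]$, it gives
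\[
\Phi(x)\ge2\log(1+\sqrt{x/2})-2\log(1+\sqrt{\alpha/2})\ge\sqrt x-2\sqrt\alpha .
\]
The support of $U$ has length at least one, so any interval of length $l$ has probability at most $C\sqrt l$. Hence $\E|U+x|^{-1/4}\le C$. Since also $|U+x|\le3$, we get $\E\, e^{|\log|U+x||/4}\le C$ for all $|x|\le1$, including $x=0$. By the Cauchy--Schwarz inequality, $\xi=\log|U+x|-\log U$ satisfies $\E\, e^{|\xi|/8}\le C$. Therefore $\E\, e^{|\xi-\E\xi|/8}\le C$ as well. The inequality $e^z\le1+z+z^2e^{|z|}$ for real $z$ now gives $\E\, e^{t(\xi-\E\xi)}\le1+Ct^2$ for $|t|\le1/16$.

\subsection{Proof of Lemma \ref{lem:drift}}
For $L>0$ and $y\in(0,1)$, put
\[
\phi_L(h,y)=\max\Big\{\log\frac{|1-hy|}{1+h},\,-L\Big\}\in[-L,0],\qquad
\Lambda_L(y)=\int\big(\log(1+h)+\phi_L(h,y)\big)\,d\nu(h).
\]
Each $\Lambda_L$ is continuous, and $\Lambda_L\downarrow\Lambda$ as $L\to\infty$. So $\Lambda$ is upper semicontinuous, and its maximum on $\cI$ is attained and negative. Take any $\bar\Lambda\in(\max_\cI\Lambda,0)$. The open sets $\{\Lambda_L<\bar\Lambda\}$ increase with $L$ and cover $\cI$, so one of them contains $\cI$. For this $L$,
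\[
\sum_{j=i}^{k-1}\log|1-h_jy_j|\le(k-i)\bar\Lambda+(S_k-S_i)+(M_k-M_i).
\]
Here $S_k$ is the centered sum of the $\log(1+h_j)$ with $j<k$, and $M_k$ is the martingale obtained by conditionally centering the $\phi_L(h_j,y_j)$. Its increments are bounded by $L$.

Let $c>0$. By the strong law, $\sup_k(S_k-ck)$ is almost surely finite, and this variable does not involve $(y_k)$. By Azuma's inequality,
\[
\Prob\Big(\sup_k(M_k-ck)>t\Big)\le\sum_{k\ge1}\exp\Big(-\frac{(t+ck)^2}{2kL^2}\Big).
\]
The right side does not depend on $(y_k)$ and tends to zero as $t\to\infty$. The first claim follows with $c=|\bar\Lambda|/3$ and $B$ large. The second follows by letting $c\downarrow0$ and then $\bar\Lambda\downarrow\max_\cI\Lambda$.

\subsection{Proof of Lemma \ref{lem:reach}}
Since $\Lambda(\bar x)<0$, the law $\nu$ gives positive mass to $(0,2/\bar x)$. So for some $c>0$ the set $D=\{h:h(2-h\bar x)\ge c\}$ has $\nu(D)>0$. If $h_k\in D$, then $h_k\sigma_s^k\le2$, and \eqref{eq:improve} is at least $c(\sigma_s^k)^2/5$. Lemma~\ref{lem:pdl} then gives
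\begin{equation}\label{eq:short}
V^{k+1}(\mu)-V^k(\mu)\ge\frac{c\tilde\mu}5\sum_s(\sigma_s^k)^2 .
\end{equation}

Suppose $\sigma_s^\pi=0$ for all $s$. Then every action in the support of $\pi$ has zero advantage. By Lemma~\ref{lem:pdl}, any deterministic policy that uses such actions has the value function $v=V^\pi$. Thus $v\in\mathcal V$ and $b_v^\pm(\pi)=0$, so $\pi\in\cN_\zeta$.

It follows that the continuous function $\sum_s(\sigma_s^\pi)^2$ has a positive lower bound on the compact complement of $\cN_\zeta$. Values lie in $[0,H]$. By \eqref{eq:short}, there is therefore an $N$, independent of $\pi^0$, such that if $h_0,\dots,h_{N-1}\in D$, then one of $\pi^0,\dots,\pi^N$ lies in $\cN_\zeta$ and the value does not decrease on the way. Take $c_0=\nu(D)^N$.

\subsection{Proof of Lemma \ref{lem:escape}}
Let $\Gamma\in(0,H]$ be the smallest nonzero value of $|A^v(s,a)|$ over all $v,s,a$. Put $x_0=w\Gamma/2$, which is less than $\bar x$ by \eqref{eq:x}. By Lemma~\ref{lem:pdl}, every $\pi$ and $v\in\mathcal V$ satisfy
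\begin{equation}\label{eq:near}
\|V^\pi-v\|_\infty\le H^2\big(b_v^+(\pi)+b_v^-(\pi)\big),\qquad
V^\pi(\mu)-v(\mu)\ge\tilde\mu\Gamma\, b_v^+(\pi)-H^2b_v^-(\pi).
\end{equation}
Choose $\alpha>0$ with $4H^2\alpha\le\Gamma/2$ and $2\alpha+(4H^2\alpha)^2\le x_0^2$. If both $b_v^\pm(\pi)\le\alpha$, then $\|A^\pi-A^v\|_\infty\le4H^2\alpha$, and \eqref{eq:x} gives
\begin{equation}\label{eq:signs}
x^\pi_{s,a}\ge x_0\ \text{ if }A^v(s,a)>0,\qquad
x^\pi_{s,a}\le-x_0\ \text{ if }A^v(s,a)<0,\qquad
\sigma_s^\pi\le x_0 .
\end{equation}
Take $B,c$ from Lemma~\ref{lem:drift} for $\cI=[x_0,\bar x]$ and $\delta=1/(2n)$. Set
\[
\alpha'=\frac{\tilde\mu\Gamma\alpha}{3H^2}<\alpha,\qquad \zeta=\alpha'e^{-2B},\qquad c_1=H^2\alpha'.
\]

Let $\pi^0$ be viable with $b_v^+(\pi^0)+b_v^-(\pi^0)<\zeta$. Let $T$ be the first $k$ at which one of $b_v^\pm(\pi^k)$ exceeds $\alpha$. For each pair with $A^v(s,a)<0$, apply Lemma~\ref{lem:drift} to the predictable sequence equal to $-x^k_{s,a}$ for $k<T$ and to $x_0$ afterwards. By \eqref{eq:update} and a union bound, with probability at least $1/2$,
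\begin{equation}\label{eq:neg}
b_v^-(\pi^k)\le\alpha'e^{-2ck}\qquad\text{for all finite }k\le T .
\end{equation}
We work on this event. If $v=V^*$, then $b_v^+\equiv0$. So \eqref{eq:neg} forces $T=\infty$, and $\cE_k\to0$ by \eqref{eq:near}.

If $v\ne V^*$, Lemma~\ref{lem:pdl} gives a pair with $a\in\cA_s^*$ and $A^v(s,a)>0$. Its initial probability is positive by viability. For $k<T$, \eqref{eq:signs} gives
\[
\frac{\pi^{k+1}(a|s)}{\pi^k(a|s)}\ge\frac{(1+h_kx_0)^2}{1+h_k^2x_0^2}>1 .
\]
These lower bounds are i.i.d., so their product diverges almost surely. Hence $T<\infty$, and $b_v^+(\pi^T)>\alpha$ by \eqref{eq:neg}. Now \eqref{eq:near} gives
\[
V^T(\mu)\ge v(\mu)+\tilde\mu\Gamma\alpha-H^2\alpha'=v(\mu)+2c_1,\qquad V^0(\mu)\le v(\mu)+H^2\zeta\le v(\mu)+c_1 .
\]
Thus $V^T(\mu)\ge V^0(\mu)+c_1$.

\subsection{Proof of Lemma \ref{lem:two}}
Suppose the bad action has probability $p$, and let $D(p)=1-\gamma q(1-p)$. The good action has action value $r/D(p)$, the bad one has action value $0$, and $d_\mu^\pi(1)=(1-\gamma)\mu_1/D(p)$. Put $Y(p)=(1-\gamma)^2\mu_1r/D(p)^2$, so that $Y(0)=y$. Then $x$ equals $pY(p)$ for the good action and $-(1-p)Y(p)$ for the bad one. In particular $p_k<1$ for all $k$, and $z_k=\sqrt{p_k/(1-p_k)}$ satisfies
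\begin{equation}\label{eq:odds}
z_{k+1}=z_k\,\frac{|1-h_k(1-p_k)Y(p_k)|}{1+h_kp_kY(p_k)} .
\end{equation}
By \eqref{eq:b}, $\cE_k$ lies between two positive multiples of $p_k$.

(a) Each map $p_k\mapsto p_{k+1}$ is rational and fixes $0$ and $1$, so it is finite-to-one. Hence $p_k>0$ for all $k$, except for countably many $p_0$. Take a non-exceptional $p_0$ and suppose $\cR>0$. Then $z_k=O(e^{-ck})$ for some $c>0$. Using $p_k=z_k^2(1-p_k)$ in \eqref{eq:odds}, we get
\[
h_k(1-p_k)Y(p_k)\,z_k\,(1-z_kz_{k+1})\le z_k+z_{k+1}.
\]
Thus $h_kz_k\to0$, and so $h_kp_k=O(e^{-ck})$. Since $(1-p)Y(p)=y+O(p)$, equation \eqref{eq:odds} becomes
\[
\frac{z_{k+1}}{z_k}=\frac{|1-h_ky|+O(e^{-ck})}{1+O(e^{-ck})}.
\]
By hypothesis, $|1-h_ky|\ge e^{-ck/2}$ for large $k$. Therefore $\log(z_{k+1}/z_k)-\log|1-h_ky|\to0$. All these terms are finite, so summing gives $\log p_k=2\sum_{j<k}\log|1-h_jy|+o(k)$, as required.

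(b) Here $Y\equiv y$. The factor in \eqref{eq:odds} equals $1-h_ky/(1+h_kp_ky)$, which is at least $1-\bar hy$. So $z_k\ge z_0(1-\bar hy)^k$, and the claim follows.

\subsection{Proof of Lemma \ref{lem:kill}}
Take two states with $\mu(1)=1-\mu_0$ and $\mu(2)=\mu_0$. At state $1$, the action \emph{stay} earns $r$ and remains at $1$, while \emph{go} earns $1$ and moves to $2$. State $2$ is absorbing, and its two actions earn $1$ and $0$. Let $r\in[1-\gamma,1-\Delta_0]$, an interval that is nonempty because $\bar y>0$. Then $V^*\equiv H$ and $\Delta=1-r$, so the instance lies in $\cC$.

Let $\hat\pi$ choose \emph{stay} at state $1$ and the zero reward at state $2$. It is a fixed point of \eqref{eq:update} for every step size, and
\[
x^{\hat\pi}_{1,\mathrm{go}}=(1-\mu_0)(1-\gamma-r).
\]
This equals $0$ at $r=1-\gamma$ and $-\bar y$ at $r=1-\Delta_0$. For the given $h_0,\dots,h_{k-1}$, the number $x^k_{1,\mathrm{go}}$ is continuous in $(\pi^0,r)$. So if a positive $\pi^0$ is close enough to $\hat\pi$, then $1+h_kx^k_{1,\mathrm{go}}$ is positive at one end of the interval and negative at the other. It therefore vanishes for some $r$. For this $r$ and all $j>k$, we have $\pi^j(\mathrm{go}|1)=0$ and $V^j(1)=rH<V^*(1)$.

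\subsection{Proof of Lemma \ref{lem:stage}}
Each $h_j$ has a conditional density, so almost surely all policies are positive. The numbers $n$, $H$, $I$ and $1/u_*$ are at most $CK$. Hence their logarithms are at most $C\ell_k$, and so is $\log(1/\tau_j)$ for $j\le k$.

\paragraph{Near monotonicity.}
We have $h_j\le1/u_j\le1/u$. If $\pi^j(a|s)>\tau_j$, then $h_jx^j_{s,a}\ge-1$ by \eqref{eq:uk}, so $h_j(2+h_jx^j_{s,a})\ge h_j$. For the other pairs this factor is at least $h_j-u^{-2}$. Thus \eqref{eq:improve} is at least $G^j_s-H|\cA|\tau_ju^{-2}$, where
\[
G_s^j=\frac{h_j(\sigma^j_s)^2}{1+h_j^2(\sigma_s^j)^2}\ge0 .
\]
Lemma~\ref{lem:pdl}, started at $s$, gives
\[
V^{j+1}(s)-V^j(s)\ge G^j_s-e_j,\qquad e_j=\frac{H^2|\cA|\tau_j}{u^2}=\frac u{16(j+1)(j+2)} .
\]
Since $\sum_je_j\le u/16$, this proves (a).

It also shows that $W^j(s)=V^j(s)+\sum_{i=k_1}^{j-1}e_i$ is nondecreasing in $j$ during the stage. By \eqref{eq:b} and the exit condition of the previous stage, $\|V^*-V^{k_1}\|_\infty\le2u/\chi$. For the first stage this holds because $2u/\chi=H$. Consequently
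\begin{equation}\label{eq:W}
\sum_{j\in J}G_s^j\le W^k(s)-W^{k_1}(s)\le3u/\chi .
\end{equation}
Apply the inequality $\log(1+z)\le\frac z{1+z}(1+\log(1+z))$ with $z=h_j^2(\sigma_s^j)^2\le u^{-2}$. Since $z/(1+z)\le G_s^j/u$, we obtain
\begin{equation}\label{eq:norm}
\sum_{j\in J}\log\big(1+h_j^2(\sigma^j_s)^2\big)\le C\ell_k/\chi .
\end{equation}

\paragraph{Concentration.}
Fix a stage index and a pair $(s,a)$. Let $\xi_j=\log|1+h_jx^j_{s,a}|$, and let $\bar\xi_j$ be its mean given the past. Let $\cG$ be the set of iterations of the stage with $-x^j_{s,a}\ge u_j$. The floor $u$ is deterministic, and membership of $j$ in the stage or in $\cG$ is decided before $h_j$ is drawn.

Put $t=\sqrt u/(4C_0)$. By Lemma~\ref{lem:arc}(b), each of the variables $\exp\{t(\pm(\xi_j-\bar\xi_j)-\sqrt u/4)\}$ has conditional mean at most one. For fixed integers $j_0\le j_1$, multiply them over those $j\in[j_0,j_1)$ that lie in $\cG$ (with the plus sign) or in the stage (with the minus sign). Both products have mean at most one. Apply Markov's inequality to each with failure probability $\delta/(2n(I+1)(j_1+2)^3)$. These probabilities sum to less than $\delta$ over all signs, stages, pairs and $j_0\le j_1$.

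By Lemma~\ref{lem:arc}, $\bar\xi_j\le-\sqrt{2u_j}$ for $j\in\cG$, and $\bar\xi_j\ge\sqrt{(x^j_{s,a})_+}-2\sqrt{u_j}$ for all $j$. Recall also that $u\le u_j$. So, with probability at least $1-\delta$, for all stages, pairs and $J$, and all intervals $J'\subseteq J$,
\begin{align}
\sum_{j\in J'\cap\cG}\xi_j&\le-\sum_{j\in J'\cap\cG}\sqrt{u_j}+\frac{C\ell_k}{\sqrt u},\label{eq:up}\\
\sum_{j\in J}\xi_j&\ge\sum_{j\in J}\Big(\sqrt{(x^j_{s,a})_+}-3\sqrt{u_j}\Big)-\frac{C\ell_k}{\sqrt u}.\label{eq:low}
\end{align}
We work on this event from now on. If $j\in J\setminus\cG$ and $x^j_{s,a}\le0$, then $0\le1+h_jx^j_{s,a}\le1$, so $\xi_j\le0$. Hence, whenever $x^j_{s,a}\le0$ on an interval $J'=[j_0,j_1)\subseteq J$, \eqref{eq:update} and \eqref{eq:up} give
\begin{equation}\label{eq:decay}
\log\pi^{j_1}(a|s)\le-2\sum_{j\in J'\cap\cG}\sqrt{u_j}+\frac{C\ell_k}{\sqrt u}.
\end{equation}

\paragraph{The floor is seldom exceeded.}
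Split $J$ into \emph{epochs} according to the value of $\big\lfloor\frac4u\sum_s(W^j(s)-W^{k_1}(s))\big\rfloor$. Epochs are intervals because $W^j$ is monotone, and by \eqref{eq:W} there are at most $13|\cS|/\chi$ of them. Within an epoch, each $V^j(s)$ varies by less than $u/4+u/16$, so each $A^j(s,a)$ varies by less than $u$.

Call $(s,a)$ \emph{active} at $j$ if $\pi^j(a|s)>\tau_j$ and $-x^j_{s,a}=u_j>u$. Some pair is active whenever $u_j>u$. Fix an epoch starting at $j_0$ and a pair that is active in it, and let $j_1$ be its last active time in the epoch. Then $A^{j_1}(s,a)<-u$ by \eqref{eq:x}, so $x^j_{s,a}<0$ throughout the epoch. Thus \eqref{eq:decay} applies to $[j_0,j_1)$, and its left side exceeds $\log\tau_{j_1}\ge-C\ell_k$.

All active times of the pair lie in $\cG$, and $u_{j_1}\le1$. So the sum of $\sqrt{u_j}$ over its active times in the epoch is at most $C\ell_k/\sqrt u$. Adding over pairs and epochs gives
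\begin{equation}\label{eq:rare}
\sum_{j\in J:\,u_j>u}\sqrt{u_j}\le\frac{Cn|\cS|\ell_k}{\chi\sqrt u}.
\end{equation}

\paragraph{Conclusion.}
By \eqref{eq:update},
\[
\log\pi^k(a|s)-\log\pi^{k_1}(a|s)=2\sum_{j\in J}\xi_j-\sum_{j\in J}\log\big(1+h_j^2(\sigma_s^j)^2\big).
\]
Substituting \eqref{eq:low}, \eqref{eq:rare} and \eqref{eq:norm} proves (b). Under the hypothesis of (c), every $j\in J$ with $u_j=u$ lies in $\cG$. Therefore
\[
\sum_{j\in J\cap\cG}\sqrt{u_j}\ge|J|\sqrt u-\sum_{j\in J:\,u_j>u}\sqrt{u_j},
\]
and (c) follows from \eqref{eq:rare} and from \eqref{eq:decay} with $J'=J$.

\section{Discussion}\label{sec:disc}
Random step sizes improve the linear convergence exponent of Hadamard PG from order $(1-\gamma)^2\tilde\mu\Delta$ to order $(1-\gamma)\sqrt{\tilde\mu\Delta}$, and no schedule drawn in advance does better. Several questions remain. Our polynomial bound on $k_0$ needs the adaptive rule \eqref{eq:uk}, and we do not know whether it holds for i.i.d.\ steps. The lower bounds do not cover adaptive rules, which may be faster still. Finally, the analysis assumes exact gradients and exact arithmetic. Long steps amplify errors, so a sampled version would need further ideas.

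\end{document}
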